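\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\Bset}{\mathbb{B}}
\newcommand{\Gset}{\mathbb{G}}
\newcommand{\Hset}{\mathbb{H}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\Vset}{\mathbb{V}}
\newcommand{\Wset}{\mathbb{W}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\hXset}{\hat{\mathbb{X}}}
\newcommand{\bZset}{\bar{\mathbb{Z}}}
\newcommand{\bUset}{\bar{\mathbb{U}}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\hx}{\hat{x}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bkappa}{\bar{\kappa}}
\newcommand{\loc}[2]{{#1}_{[#2]}}
\DeclareMathOperator{\convh}{convh}

\begin{document}

\title{\LARGE\bf A short stability proof for plug-and-play tube MPC
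with linear or small-gain nonlinear couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Riverso, Boem, Ferrari-Trecate and
Parisini (arXiv:1409.5224), which asserts constraint satisfaction and
asymptotic stability for Plug-and-Play (PnP) Model Predictive Control (MPC) of
subsystems with matched nonlinearities. We give a short, self-contained proof
based on one set inclusion. Under the original assumptions it yields recursive
feasibility, constraint satisfaction and a bound on the time needed to enter
the tube sections. When the couplings are linear it also yields asymptotic
stability, with the whole feasibility region as a region of attraction. For
arbitrary bounded nonlinear couplings the stability assertion is false, as two
scalar subsystems show. We prove it under an additional small-gain condition,
which is also necessary in the family containing the counterexample.
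\end{abstract}

\section{Introduction}

In PnP control of a large-scale system, each local controller is designed from
the data of one subsystem and of its parents, that is, of the subsystems acting
on it. Tube MPC \cite{Mayne2005} suits this purpose because couplings can be
handled as bounded disturbances. By itself, however, it only drives each state
to a set, the section $\Zset_i$ of the tube. The delicate point is to deduce
that the network converges to the origin.

For linear subsystems this was done by Riverso, Farina and Ferrari-Trecate
\cite{Riverso2014a,Thesis}, using the robust control invariant sets of
Rakovi\'c and Bari\'c \cite{Rakovic2010}. Theorem~1 of \cite{Source} states the
same result for matched nonlinearities and bounded nonlinear couplings, and
supports the reconfiguration strategy proposed there. Its proof has three
steps. The first shows that the sets $\Zset_i$ are reached, by viewing the MPC
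action as a vanishing perturbation of a static feedback. This calls for a
Lipschitz selection of the optimizers of a parametric Linear Program (LP), an
analysis of the feedback on inflated copies of $\Zset_i$, a strict shrinking of
the coupling sets and a chain of tolerances coordinated over the network. The
other two steps, convergence and stability, are taken from the linear theory in
\cite{Thesis}.

Short arguments are available in neighbouring settings. Hernandez, Baldivieso
and Trodden \cite{Hernandez2016} use the invariance of $\prod_i\Zset_i$, but
their plant and tube feedbacks are linear, whereas the feedback of
\cite{Riverso2014a,Source} is defined by an LP. Ravasio, Farina and Ballarino
\cite{Ravasio2026} treat a class of nonlinear models, assuming incremental
input-to-state stability of the collective loop.

\subsubsection*{Novelties}

The design in \cite{Source} enlarges each coupling set by a ball of radius
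$\omega_i$. Our simplification is to let this ball \emph{absorb the nominal
state}. If the predicted nominal state has norm at most $\omega_i$, the next
true state lies in $\Zset_i$, wherever the parents are within their
constraints. Otherwise the optimal cost falls by a fixed amount, which can
happen only finitely often. This dichotomy replaces the whole perturbation
analysis and requires no regularity of the feedback. The inclusion behind it,
used at a smaller scale, then gives one Lyapunov inequality that settles both
convergence and stability. No external result on MPC, invariant sets or
parametric programming is invoked.

The statement itself needs a correction: \emph{as printed, the stability part
of \cite[Theorem~1]{Source} is false}.\footnote{All comments on \cite{Source}
concern the technical report of September 2014. We make no claim about the
wording of the later journal version.} We therefore prove that part under a
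condition on the couplings (Assumption~\ref{ass:gain}). The condition holds
automatically for linear couplings, whatever the matched nonlinearities, so the
theorem of \cite{Riverso2014a} and the models of both applications in
\cite{Source} are covered. Constraint satisfaction is proved without it.

Several ingredients are known. The plan of first reaching $\prod_i\Zset_i$ and
then working inside it comes from \cite{Riverso2014a,Thesis}.
Lemma~\ref{lem:inclusion} is the invariance computation of \cite{Rakovic2010}
with a scale factor, and plays the role that \cite[Lemma~6.2]{Thesis} has in
\cite{Source}. The shifted candidate solution and the vanishing of the
optimizer on $\Zset_i$ are standard \cite{Mayne2005}. Bounding an arrival time
by counting cost decrements is familiar from dual-mode MPC
\cite{Michalska1993}; see \cite{Anderson2018} for finite-time results in robust
MPC. Gauges as Lyapunov functions, their combination through a maximum, and
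scaled products of sets appear in \cite{Blanchini1999},
\cite{Dashkovskiy2010} and \cite{RakovicKern2010}, respectively.

Section~\ref{sec:system} describes the plant. Section~\ref{sec:mpc} recalls the
controller and states the theorem. Section~\ref{sec:examples} contains the
counterexample and Section~\ref{sec:conclusion} concludes. The theorem is
proved in Appendix~\ref{sec:proof}.

\medskip\noindent\textbf{Notation.}
We write $a:b=\{a,\ldots,b\}$, $\oplus$ for the Minkowski sum and $\convh$ for
the convex hull. The norm $\|\cdot\|$ is Euclidean, $\Bset_\rho$ is the closed
ball of radius $\rho$ about the origin and $\mathbf 1$ is a vector of ones. For
a convex set $C$ and $a,b\ge0$ one has $aC\oplus bC=(a+b)C$. If also $0\in C$
and $a\le b$, then $aC\subseteq bC$.

\section{System definition}
\label{sec:system}

For $i\in\MM=1:M$, subsystem $i$ has state $\loc xi\in\Rset^{n_i}$, input
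$\loc ui\in\Rset^{m_i}$ and dynamics
\begin{equation}
\label{eq:plant}
\loc xi^+=A_{ii}\loc xi
+B_i\big[g_i(\loc xi,\loc\psi i)\loc ui+h_i(\loc xi,\loc\psi i)\big]
+w_i(\loc\psi i).
\end{equation}
Here $g_i$ is scalar, and $\loc\psi i$ is the subvector of
$\xx=(\loc x1,\ldots,\loc xM)$ formed by the parent states. We call $g_i,h_i$
the matched nonlinearities and $w_i$ the coupling. The constraints are
$\loc xi\in\Xset_i$ and $\loc ui\in\Uset_i$. We set $\Xset=\prod_i\Xset_i$ and
denote by $\Psi_i$ the range of $\loc\psi i$ over $\xx\in\Xset$.

\begin{assum}
\label{ass:standard}
For every $i\in\MM$:
\begin{enumerate}[(I)]
\item $(A_{ii},B_i)$ is stabilizable;
\item $\Xset_i$ and $\Uset_i$ are compact convex neighbourhoods of the origin;
\item $\Wset_i=w_i(\Psi_i)$ is bounded, and $\Psi'\subset\Psi''$ implies
$w_i(\Psi')\subset w_i(\Psi'')$;
\item $g_i$ does not vanish on $\Xset_i\times\Psi_i$.
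\end{enumerate}
\end{assum}

This is Assumption~1 of \cite{Source} without the bounds on measurement errors,
which concern fault detection only. Once the controllers have been designed, we
need neither (I) nor the second half of (III).

\section{Nonlinear tube-based distributed MPC}
\label{sec:mpc}

Algorithm~\ref{alg:design} lists what a successful run of Algorithm~1 of
\cite{Source} provides, including the steps delegated there to
\cite{Riverso2014a}.\footnote{See (15)--(20), (24), (25) and Assumption~4 in
the arXiv version of \cite{Riverso2014a}. We spell out the customary
normalization $0\in\hXset_{f_i}$, $V_{f_i}(0)=0$. For a nonempty closed
terminal set and a continuous terminal cost it is no restriction. Indeed, by
\eqref{eq:terminal} every trajectory under $\kappa_{f_i}$ tends to $0$ while
$V_{f_i}$ does not increase. Thus $0$ minimizes $V_{f_i}$ on $\hXset_{f_i}$,
and a constant can be subtracted.}

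\begin{algorithm}[!htb]
\caption{Local design for subsystem $i$, after \cite{Source,Riverso2014a}}
\label{alg:design}
\begin{enumerate}[(I)]
\item Choose $\omega_i>0$ and a matrix $Z_i^0$ with zero first column, such
that the convex hull $\bZset_i^0$ of its columns satisfies
\begin{equation}
\label{eq:margin}
\Wset_i\oplus\Bset_{\omega_i}\subseteq\bZset_i^0\subseteq\Xset_i.
\end{equation}
\item For some $k_i\ge1$, find $\alpha_i\in[0,1)$ and matrices
$U_i^s,Z_i^{s+1}$, $s\in0:k_i-1$, with zero first columns, such that
\begin{equation}
\label{eq:chain}
Z_i^{s+1}=A_{ii}Z_i^s+B_iU_i^s,\qquad
\bZset_i^{k_i}\subseteq\alpha_i\bZset_i^0 .
\end{equation}
Here $\bZset_i^s$ and $\bUset_i^s$ are the convex hulls of the columns of
$Z_i^s$ and $U_i^s$. The sets
\[
\Zset_i=\frac1{1-\alpha_i}\bigoplus_{s=0}^{k_i-1}\bZset_i^s,\qquad
\Uset_{z_i}=\frac1{1-\alpha_i}\bigoplus_{s=0}^{k_i-1}\bUset_i^s
\]
must lie in the interiors of $\Xset_i$ and $\Uset_i$.
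\item With $\Gset_i=g_i(\Xset_i,\Psi_i)^{-1}$ and
$\Hset_i=h_i(\Xset_i,\Psi_i)$, choose $\hXset_i$ and $\Vset_i$ such that
\begin{equation}
\label{eq:tight}
\hXset_i\oplus\Zset_i\subseteq\Xset_i,\qquad
\Gset_i\big((-\Hset_i)\oplus\Vset_i\oplus\Uset_{z_i}\big)\subseteq\Uset_i.
\end{equation}
\item Choose a stage cost $\ell_i(\hx,v)\ge\sigma_i(\|(\hx,v)\|)$, with
$\sigma_i$ of class $\mathcal K_\infty$, a terminal set with
$0\in\hXset_{f_i}\subseteq\hXset_i$, a cost
$V_{f_i}:\hXset_{f_i}\to[0,\infty)$ with $V_{f_i}(0)=0$, and a law
$\kappa_{f_i}:\hXset_{f_i}\to\Vset_i$, such that for all $\hx\in\hXset_{f_i}$
\begin{equation}
\label{eq:terminal}
\hx^+=A_{ii}\hx+B_i\kappa_{f_i}(\hx)\in\hXset_{f_i},\qquad
V_{f_i}(\hx^+)+\ell_i(\hx,\kappa_{f_i}(\hx))\le V_{f_i}(\hx).
\end{equation}
\end{enumerate}
\end{algorithm}

The tube feedback is defined for $z\in\Zset_i$ through the LP
\begin{equation}
\label{eq:lp}
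\mu_i(z)=\min\Big\{r\ :\ z=\frac1{1-\alpha_i}\sum_{s=0}^{k_i-1}Z_i^s\beta^s,
\quad\beta^s\ge0,\quad\mathbf 1^T\beta^s=r\ \text{ for all }s\Big\}.
\end{equation}
For an optimizer $(\beta^s)$, one sets
\begin{equation}
\label{eq:kappa}
\bkappa_i(z)=\frac1{1-\alpha_i}\sum_{s=0}^{k_i-1}U_i^s\beta^s,\qquad
f_i(z)=A_{ii}z+B_i\bkappa_i(z).
\end{equation}
Thus $\mu_i(z)=\min\{r\ge0:z\in r\Zset_i\}$ is the gauge of $\Zset_i$.
Moreover $\bkappa_i(0)=0$, and $\bkappa_i(z)\in\Uset_{z_i}$ because
$\mu_i(z)\le1$.

At time $t$, controller $i$ solves the following problem with horizon
$N_i\ge1$:
\begin{equation}
\label{eq:mpc}
\begin{aligned}
J_i(t)=\min_{\hx(0),\,v(0:N_i-1)}\ &
\sum_{k=0}^{N_i-1}\ell_i(\hx(k),v(k))+V_{f_i}(\hx(N_i))\\
\text{subject to }\ &\loc xi(t)-\hx(0)\in\Zset_i,\quad
\hx(N_i)\in\hXset_{f_i},\\
&\hx(k+1)=A_{ii}\hx(k)+B_iv(k),\\
&\hx(k)\in\hXset_i,\quad v(k)\in\Vset_i,\qquad k\in0:N_i-1.
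\end{aligned}
\end{equation}
With an optimizer denoted by $\loc\hx i(k|t),\loc vi(k|t)$, it applies
\begin{equation}
\label{eq:control}
\loc ui=g_i(\loc xi,\loc\psi i)^{-1}
\big[-h_i(\loc xi,\loc\psi i)+\loc vi(0|t)
+\bkappa_i\big(\loc xi-\loc\hx i(0|t)\big)\big].
\end{equation}
As in \cite{Source}, this definition presupposes that the minimum is attained
whenever \eqref{eq:mpc} is feasible. Ties in \eqref{eq:lp} and \eqref{eq:mpc}
may be broken arbitrarily. The general formulas of \cite{Source} have $+h_i$
and $\Hset_i$ in \eqref{eq:control} and \eqref{eq:tight}. We use the sign that
cancels $h_i$, as does the van der Pol example of that paper.

Let $\Xset_i^N$ be the set of states in $\Xset_i$ for which \eqref{eq:mpc} is
feasible, and put
\[
\Xset^N=\prod_{i\in\MM}\Xset_i^N,\qquad \Zset=\prod_{i\in\MM}\Zset_i,\qquad
c_i=\sigma_i(\omega_i/L_i)>0,
\]
where $L_i>0$ is any upper bound on the operator norm of $[A_{ii}\ \,B_i]$.

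By \eqref{eq:margin}, a state in $\Zset$ produces couplings strictly inside the
sets $\bZset_i^0$. For stability we ask that this remain true at smaller
scales.

\begin{assum}
\label{ass:gain}
There is a continuous $\gamma:[0,1]\to[0,1)$, with $\gamma(r)<r$ for $r>0$,
such that for all $i\in\MM$ and $r\in[0,1]$
\[
\xx\in r\Zset\ \Rightarrow\ w_i(\loc\psi i)\in\gamma(r)\bZset_i^0 .
\]
\end{assum}

\begin{thm}
\label{thm:main}
Suppose that Assumption~\ref{ass:standard} holds and that the controllers
\eqref{eq:control} are obtained from Algorithm~\ref{alg:design}.
\begin{enumerate}[(a)]
\item If $\xx(0)\in\Xset^N$, then $\xx(t)\in\Xset^N\subseteq\Xset$ and
$\loc ui(t)\in\Uset_i$ for all $i$ and all $t\ge0$.
\item The set $\Zset$ is contained in $\Xset^N$ and is positively invariant. On
it the closed loop is
\begin{equation}
\label{eq:inner}
\loc xi^+=f_i(\loc xi)+w_i(\loc\psi i),\qquad i\in\MM.
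\end{equation}
If $\xx(0)\in\Xset^N$, then $\loc xi(t)\in\Zset_i$ for all $t>J_i(0)/c_i$.
\item If Assumption~\ref{ass:gain} also holds, the origin is asymptotically
stable and $\Xset^N$ is a region of attraction. If $\gamma$ is linear, the
convergence in $\Zset$ is exponential.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

The next proposition gives a local test for Assumption~\ref{ass:gain}, and
identifies couplings for which nothing has to be tested.

\begin{prop}
\label{prop:auto}
In the setting of Theorem~\ref{thm:main}, let
$\Wset_i^\star=\bigcup_{0<r\le1}r^{-1}w_i(r\Psi_i)$. If
\begin{equation}
\label{eq:star}
\Wset_i^\star\oplus\Bset_{\omega_i}\subseteq\bZset_i^0
\end{equation}
for all $i$, then Assumption~\ref{ass:gain} holds with a linear $\gamma$.
Inclusion \eqref{eq:star} is automatic if
$\Wset_i^\star\subseteq\convh(\Wset_i)$, and in particular if $w_i$ is linear
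or positively homogeneous of degree $p\ge1$.
\end{prop}
\begin{proof}
Take $\delta>0$ with $\delta\bZset_i^0\subseteq\Bset_{\omega_i}$ for all $i$.
Then \eqref{eq:star} gives $(1+\delta)\Wset_i^\star\subseteq\bZset_i^0$, so
$w_i(r\Psi_i)\subseteq\frac r{1+\delta}\bZset_i^0$ for $0<r\le1$. Since
$0\in r\Psi_i$, letting $r\to0$ gives $w_i(0)=0$, which is the case $r=0$. As
$\Zset\subseteq\Xset$, we may take $\gamma(r)=r/(1+\delta)$.

By convexity of $\bZset_i^0$, \eqref{eq:margin} remains true with
$\convh(\Wset_i)$ in place of $\Wset_i$, which proves the second claim. In the
homogeneous case $0\in\Wset_i$, and so
$r^{-1}w_i(r\Psi_i)=r^{p-1}\Wset_i\subseteq\convh(\Wset_i)$.
\end{proof}

\begin{rem}
The set $\Wset_i^\star$ depends only on $w_i$ and on the constraints of the
parents. It is bounded if $\|w_i(\psi)\|\le K\|\psi\|$ on $\Psi_i$ for some
$K$. Using it in place of $\Wset_i$ in Step~(I) therefore keeps the design PnP.
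Whenever this modified design succeeds, all conclusions of
\cite[Theorem~1]{Source} hold under Assumption~\ref{ass:standard} alone.
\end{rem}

\begin{rem}
Part (b) also describes exactly when the stability assertion of \cite{Source}
is true. By \eqref{eq:inner}, the origin is an equilibrium only if $w_i(0)=0$
for all $i$. In that case $\Zset$ is a neighbourhood of the origin by
\eqref{eq:margin}. The assertion then holds if and only if the origin of
\eqref{eq:inner} is asymptotically stable and attracts $\Zset$. In particular,
it does not depend on the costs, the horizons or the terminal sets.
\end{rem}

\section{Examples}
\label{sec:examples}

\subsection{Two coupled scalar subsystems}

Let $\varphi:\Rset\to\Rset$ be odd, continuous and strictly increasing, with
$\varphi(2)<1$, and consider
\[
\loc x1^+=\loc u1+\varphi(\loc x2),\qquad
\loc x2^+=\loc u2+\varphi(\loc x1),\qquad \Xset_i=\Uset_i=[-2,2].
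\]
Here $A_{ii}=0$, $B_i=1$, $g_i=1$ and $h_i=0$. Assumption~\ref{ass:standard}
holds. Since $\varphi$ is a homeomorphism onto an open interval, this is so
whether $\subset$ in (III) means inclusion, proper inclusion or inclusion in
the interior.

Algorithm~\ref{alg:design} succeeds with $\omega_i=1-\varphi(2)$,
$Z_i^0=[\,0\ \ 1\ \ {-1}\,]$, $k_i=1$, $U_i^0=Z_i^1=0$, $\alpha_i=0$ and
\[
\Zset_i=\hXset_i=\hXset_{f_i}=[-1,1],\quad \Vset_i=[-2,2],\quad
\ell_i=\hx^2+v^2,\quad V_{f_i}=\hx^2,\quad \kappa_{f_i}=0.
\]
Then $\bkappa_i=0$ and $\Xset^N=[-2,2]^2$. The nominal dynamics is $\hx^+=v$,
so all optimal nominal inputs vanish, and the closed loop is
\[
\loc x1^+=\varphi(\loc x2),\qquad \loc x2^+=\varphi(\loc x1).
\]

\begin{prop}
\label{prop:counter}
In this family, the origin is asymptotically stable with region of attraction
$\Xset^N$ if and only if Assumption~\ref{ass:gain} holds. For
$\varphi(s)=2s/\sqrt{1+12s^2}$, the origin is neither stable nor attractive.
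\end{prop}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(c). Conversely, suppose that the origin
attracts $\Xset^N$. Then $\varphi$ has no fixed point $r\in(0,1]$, because
$(r,r)$ would be an equilibrium. Since $\varphi(1)<1$, continuity gives
$\varphi(r)<r$ on $(0,1]$, and Assumption~\ref{ass:gain} holds with
$\gamma=\varphi$.

The particular function has $\varphi(2)=4/7$, $\varphi(1/2)=1/2$ and
$s<\varphi(s)<1/2$ for $0<s<1/2$. Hence the trajectory from $(s,s)$ tends to
$(1/2,1/2)$, however small $s>0$ is.
\end{proof}

Thus \cite[Theorem~1]{Source} fails even for analytic couplings that vanish at
the origin. The set $\Zset$ is still reached, as the first step of the proof in
\cite{Source} claims. What does not carry over from the linear theory is the
behaviour inside $\Zset$.

\subsection{Van der Pol oscillators and power networks}

In the Euler-discretized ring of oscillators of \cite{Source}, the damping and
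actuator nonlinearities are matched, and $w_i$ is linear in the displacements
of the two neighbours. The power network model of \cite{Source}, written about
an equilibrium, is linear. By Proposition~\ref{prop:auto}, all of
Theorem~\ref{thm:main} applies to these discrete-time models whenever
Algorithm~\ref{alg:design} succeeds.

\section{Concluding Remarks}
\label{sec:conclusion}

The margin $\omega_i$ in the PnP design forces each subsystem into its tube
section in finite time, for arbitrary bounded couplings admitted by the design.
Asymptotic stability of the origin requires information on the couplings at
smaller scales. Linearity supplies this information, and
Assumption~\ref{ass:gain} supplies it for nonlinear couplings. That assumption
cannot be dropped, although we do not claim that it is necessary for every
individual network.

\appendix
\section{Proof of Theorem \ref{thm:main}}
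\label{sec:proof}

\begin{lem}
\label{lem:inclusion}
If $0\le r\le1$ and $z\in r\Zset_i$, then
$f_i(z)\oplus r\bZset_i^0\subseteq r\Zset_i$.
\end{lem}
\begin{proof}
Omit the index $i$. By \eqref{eq:chain}, \eqref{eq:lp} and \eqref{eq:kappa},
$(1-\alpha)f(z)=\sum_{s=0}^{k-1}Z^{s+1}\beta^s$, where
$Z^{s+1}\beta^s\in\mu(z)\bZset^{s+1}\subseteq r\bZset^{s+1}$. Since
$\bZset^k\subseteq\alpha\bZset^0$,
\[
(1-\alpha)\big(f(z)\oplus r\bZset^0\big)\subseteq
r\Big(\bigoplus_{s=1}^{k-1}\bZset^s\Big)\oplus r\alpha\bZset^0
\oplus r(1-\alpha)\bZset^0=(1-\alpha)r\Zset.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\xx(t)\in\Xset^N$. Then $w_i(\loc\psi i(t))\in\Wset_i$, and
$\loc ui(t)\in\Uset_i$ by \eqref{eq:tight}. Substituting \eqref{eq:control}
into \eqref{eq:plant} gives
\[
\loc xi(t+1)-\loc\hx i(1|t)
=f_i\big(\loc xi(t)-\loc\hx i(0|t)\big)+w_i(\loc\psi i(t)).
\]
By \eqref{eq:margin} and Lemma~\ref{lem:inclusion} with $r=1$,
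\begin{equation}
\label{eq:key}
\big(\loc xi(t+1)-\loc\hx i(1|t)\big)\oplus\Bset_{\omega_i}\subseteq\Zset_i .
\end{equation}
In particular $\loc xi(t+1)\in\hXset_i\oplus\Zset_i\subseteq\Xset_i$. Delete
the first step of the optimal nominal trajectory and append one step of
$\kappa_{f_i}$. By \eqref{eq:key} and \eqref{eq:terminal}, the result is
feasible at time $t+1$, and its cost shows that
\begin{equation}
\label{eq:cost}
J_i(t+1)\le J_i(t)-\ell_i\big(\loc\hx i(0|t),\loc vi(0|t)\big).
\end{equation}
Hence $\xx(t+1)\in\Xset^N$, and (a) follows by induction.

\medskip
(b) Choosing $\loc\hx i(1|t)$ itself as the point of the ball in
\eqref{eq:key}, we obtain
\begin{equation}
\label{eq:absorb}
\|\loc\hx i(1|t)\|\le\omega_i\ \Rightarrow\ \loc xi(t+1)\in\Zset_i .
\end{equation}
If $\loc xi(t)\in\Zset_i$, the nominal trajectory that starts at $0$ and
follows $\kappa_{f_i}$ is feasible, and by \eqref{eq:terminal} it costs at most
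$V_{f_i}(0)=0$. So $\Zset_i\subseteq\Xset_i^N$, and every optimizer has
$\loc\hx i(0|t)=0$ and $\loc vi(0|t)=0$, whence $\loc\hx i(1|t)=0$. This gives
\eqref{eq:inner} and, by \eqref{eq:absorb}, shows that $\loc xi$ never leaves
$\Zset_i$.

Now suppose $\loc xi(T)\notin\Zset_i$. For every $t<T$ we then have
$\loc xi(t+1)\notin\Zset_i$, so by \eqref{eq:absorb}
\[
\omega_i<\|\loc\hx i(1|t)\|\le
L_i\big\|\big(\loc\hx i(0|t),\loc vi(0|t)\big)\big\|.
\]
By \eqref{eq:cost}, each of these $T$ steps lowers the nonnegative cost $J_i$
by at least $c_i$. Thus $T\le J_i(0)/c_i$.

\medskip
(c) Since $\gamma(0)=0$, we have $w_i(0)=0$, and therefore
$\Bset_{\omega_i}\subseteq\bZset_i^0\subseteq\Zset_i$. Fix
$\varepsilon\in(0,1]$ with $\varepsilon\Zset_i\subseteq\bZset_i^0$ for all $i$,
and let $V(\xx)=\max_i\mu_i(\loc xi)$. As $\Zset$ is a bounded neighbourhood of
the origin, $V(\xx)$ lies between two positive multiples of $\|\xx\|$.

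Let $\xx\in\Zset$, $r=V(\xx)$ and $d=r-\gamma(r)\ge0$. By \eqref{eq:inner},
Assumption~\ref{ass:gain} and Lemma~\ref{lem:inclusion},
\[
\loc xi^+\oplus\varepsilon d\,\Zset_i\subseteq
f_i(\loc xi)\oplus\gamma(r)\bZset_i^0\oplus d\,\bZset_i^0\subseteq r\Zset_i .
\]
Write $\loc xi^+=\mu_i(\loc xi^+)e$ with $\mu_i(e)=1$. The point
$\loc xi^++\varepsilon d\,e$ belongs to $r\Zset_i$ and has gauge
$\mu_i(\loc xi^+)+\varepsilon d$, which is therefore at most $r$. Maximizing
over $i$ gives
\begin{equation}
\label{eq:lyap}
V(\xx^+)\le(1-\varepsilon)V(\xx)+\varepsilon\gamma(V(\xx)),\qquad\xx\in\Zset .
\end{equation}
So $V$ does not increase in $\Zset$, and the origin is stable. By (b), every
trajectory from $\Xset^N$ enters $\Zset$, after which $V(\xx(t))$ decreases to
a limit $r_\infty\in[0,1]$. Passing to the limit in \eqref{eq:lyap} gives
$r_\infty\le\gamma(r_\infty)$, so $r_\infty=0$. Finally, if $\gamma(r)=\xi r$,
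then \eqref{eq:lyap} contracts $V$ by the factor $1-\varepsilon(1-\xi)<1$ at
each step.
\end{proof}

\end{document}
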